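# Label Noise Builds Its Own Margin: The Optimization Threshold of Two-Layer ReLU Networks on Inputs with Full Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide ReLU networks can interpolate noisy labels, yet long training sometimes ends at a simple predictor that generalizes. For gradient flow, this has been proved for a linear teacher whose inputs avoid a neighborhood of its zero set. We remove this margin assumption and identify what replaces it. At some small angular scale, the label noise itself creates a restoring force that confines all the neurons forever. In fixed dimension, every teacher with pairwise non-collinear neurons therefore traps students of any width that come within distance $o(n^{-1/3})$ of it. Their excess risk then stays of order $1/n$, with the constant of an oracle estimator. For a linear teacher and Gaussian inputs, we follow the whole trajectory from a random initialization of scale $\lambda$ and find a transition at $\lambda\approx n^{-1/3}$. Below it, arbitrarily wide networks end at least squares. Above it, wide networks fit an unbounded number of additional degrees of freedom of the noise.

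## 1 Introduction

A network with more neurons than training samples can fit every label, noise included. Regression networks nevertheless often stop short of interpolation when the sample is large. Boursier and Flammarion (2025a) call the sample size at which this starts the *optimization threshold*. They prove that it exists for a linear teacher, provided no input lies near the hyperplane where the teacher vanishes. After the early alignment phase (Maennel et al., 2018; Boursier and Flammarion, 2025b), all neurons of a given sign then share one activation pattern, and the network behaves as two linear models. They regard this margin assumption as technical, on the evidence of experiments with Gaussian inputs.

Without a margin, however, their mechanism is absent. The samples cut the neighborhood of a teacher direction into activation cells of width about $1/n$. Once the signal is fitted, the population loss barely holds the neurons together, since spreading a cluster over an angle $\delta$ costs only $\delta^3$ (Zhou et al., 2021; Xu and Du, 2023). Concentration of the gradients does not suffice either: a small force acting for an infinite time can carry a neuron anywhere.

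Existing results for Gaussian inputs avoid this difficulty. Tinaz et al. (2026) learn a linear teacher with two neurons and noiseless labels. Tsikouras et al. (2026) allow any width, with noiseless labels and a finite horizon. Akiyama and Suzuki (2023) allow noise, with a student as wide as its teacher. In a high-dimensional model, Montanari and Urbani (2025) predict that overfitting follows generalization on a longer time scale.

**Contributions.** We treat noisy labels, inputs with full support, arbitrary width and infinite training time together. We first show that the noise part of the gradient is a restoring force at some random scale around each teacher direction. We then show that the network can never neutralize this force. Finally, we determine the initialization scales for which a linear teacher leads to least squares.

**Theorem 1 (Informal).** *Fix the dimension and let $n\to\infty$, with noisy labels.*

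1. *For any teacher with pairwise non-collinear neurons, a student of any width started within $o(n^{-1/3})$ of it never overfits. Its excess risk is asymptotically that of least squares with known activation regions.*
2. *For a linear teacher and Gaussian inputs, the same holds from a random initialization of scale $\lambda\ll n^{-1/3}$.*
3. *For $d\ge4$, the scale $n^{-1/3}$ is optimal for the linear teacher, up to logarithmic factors.*

The results are asymptotic in $n$ and give no polynomial bound in the dimension. Section 4.2 discusses their limitations.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $P_n$ for the average over the sample. The empirical and population $L^2$ norms are $\|\cdot\|_n$ and $\|\cdot\|$. The data distribution and the dimension $d\ge2$ are fixed as $n\to\infty$. Constants $C$ and $O(\cdot)$ depend only on the distribution, and $a\ll b$ means $a/b\to0$. "With high probability" (w.h.p.) means with probability tending to one. All $O_P$ and $o_P$ bounds are uniform over neurons, times and solutions of the flow.

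### 2.2 Setting

The samples $(x_k,y_k)_{k\le n}$ are i.i.d. copies of $(x,y)$, where
$$y=f^\star(x)+\eta,\qquad f^\star(x)=\sum_{j=1}^K s_j\,\sigma(b_j\cdot x).$$
Here $\sigma(z)=\max(z,0)$, $s_j\in\{\pm1\}$ and $b_j\ne0$. We set $e_j=b_j/|b_j|$.

**Assumption 1.**

1. The input has a continuous positive density $f_X$ with $f_X(x)\le Ce^{-|x|/C}$.
2. The noise is independent of $x$, with $\mathbb E\eta=0$, $\mathbb E\eta^2=\nu^2>0$ and $\mathbb E\eta^4<\infty$.
3. Either **(a)** the $b_j$ are pairwise non-collinear, or **(b)** the teacher is linear: $f^\star(x)=\beta\cdot x=\sigma(\beta\cdot x)-\sigma(-\beta\cdot x)$.

Let $\Phi(x)=(s_j\mathbf 1\{b_j\cdot x>0\}x)_{j\le K}\in\mathbb R^{Kd}$, so that $f^\star=b\cdot\Phi$. The matrix $H=\mathbb E[\Phi\Phi^\top]$ is positive definite. This is clear in case (b). In case (a), the gradient of $v\cdot\Phi$ jumps by $\pm v_j$ across $b_j^\perp$, so $v\cdot\Phi=0$ forces $v=0$.

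Our benchmark is the *oracle least squares estimator*
$$\hat f=\hat b\cdot\Phi,\qquad \hat b=H_n^{-1}P_n[y\Phi],\qquad H_n=P_n[\Phi\Phi^\top].$$
By the central limit theorem, $\hat b-b=O_P(n^{-1/2})$ and $n\|\hat f-f^\star\|^2$ converges in law to $\nu^2\chi^2_{Kd}$. In case (b), $\hat f$ is exactly the limit predictor of Boursier and Flammarion (2025a).

We group the indices $j$ into *blocks*: one block $\{1,\dots,K\}$ in case (a), and two blocks $\{1\},\{2\}$ in case (b). The matrix $H_n$ is block diagonal.

### 2.3 Neuron dynamics

The student is $h_\theta(x)=\sum_{i\le m}a_i\sigma(w_i\cdot x)$. The training loss is $L(f)=\frac12P_n[(y-f)^2]$, and $L(\theta)=L(h_\theta)$. Gradient flow on both layers reads, for almost every $t$,
$$\dot w_i=a_iD_i,\qquad \dot a_i=w_i\cdot D_i,\qquad D_i=P_n[(y-h_\theta)\chi_i\,x],\tag{1}$$
where $\chi_i(x_k)\in\partial\sigma(w_i\cdot x_k)$.

The loss is non-increasing and $a_i^2-|w_i|^2$ is conserved. We always start from $|w_i|\le|a_i|\neq0$. Then $|\dot a_i|\le|a_i||D_i|$, so $a_i$ never vanishes and keeps its sign.

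A neuron with $w_i=0$ is *dead*, and the others are *living*. As in Boursier and Flammarion (2025b), **we consider the solutions in which dead neurons stay dead**, and we set $\chi_i=0$ for them. Such solutions exist: restart the flow without a neuron whenever it dies. All other subgradient choices are arbitrary. Balanced neurons, with $|w_i|=|a_i|$, never die, so for them our results cover every solution.

**Initialization.** We draw the $a_i(0)$ uniformly in $\{\pm\lambda/\sqrt m\}$ and set $w_i(0)=\lambda\bar w_i/\sqrt m$, all independently. There are two schemes.

- *Dominated:* $\bar w_i$ is uniform in the ball of radius $1/2$, as in Boursier and Flammarion (2025a).
- *Balanced:* $\bar w_i$ is uniform on the unit sphere.

## 3 Geometry of the noise near a teacher direction

Tilting a neuron from $e_j$ to $e_j+p$, with $p\perp e_j$, changes its activation on a thin wedge. The noise in this wedge exerts the force
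$$Z_j(p)=s_jP_n\big[\eta\,x\,\big(\mathbf 1\{(e_j+p)\cdot x>0\}-\mathbf 1\{e_j\cdot x>0\}\big)\big].$$
This force has mean zero. At a suitable scale it is nevertheless close to a linear restoring force. Let $S_j=\int_{e_j^\perp}zz^\top f_X(z)\,dz$, which is positive definite on $e_j^\perp$.

**Theorem 2.** *Let Assumption 1 hold. Fix $\gamma>0$ and a block $\mathcal J$, and let $n^{-1}\ll\delta\ll1$. Then $\sup_{|p|\le\delta}|Z_j(p)|=O_P(\sqrt{\delta/n})$. Moreover, there is a radius $r\le\delta$, depending only on the sample, such that $\delta/r=O_P(1)$ and w.h.p.*
$$|Z_j(p)+\kappa S_jp|\le\gamma\kappa r\quad\text{for all }j\in\mathcal J,\ |p|\le r,\qquad\text{where }\kappa=(nr)^{-1/2}.\tag{2}$$

At a given scale, (2) has a small probability that does not vanish with $n$. Distant scales are nearly independent, so one of them succeeds. The proof is in Appendix A.

## 4 Optimization threshold without a margin

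**Definition 1.** A student is *$\rho$-close* to the teacher if its living neurons can be split into groups $I_1,\dots,I_K$ such that, for each $j$:

- every $i\in I_j$ satisfies $\operatorname{sign}a_i=s_j$, $|w_i|\le|a_i|$ and $\big|w_i/|a_i|-e_j\big|\le\rho$;
- the vector $v_j=\sum_{i\in I_j}|a_i|w_i$ satisfies $|v_j-b_j|\le\rho$.

We measure the distance to the oracle, in units of its own error, by
$$\mathcal D(\theta)=n\|h_\theta-\hat f\|^2+n\,|L(\theta)-L(\hat f)|.$$

**Theorem 3.** *Let Assumption 1 hold and let $\rho\ll n^{-1/3}$. Then*
$$\sup_{t\ge\log^2n}\mathcal D(\theta(t))=o_P(1),$$
*uniformly over all widths, all $\rho$-close initial points and all solutions. In particular, the training loss stays at $\nu^2/2+o_P(1)$, and $n\sup_{t\ge\log^2n}\|h_{\theta(t)}-f^\star\|^2$ converges in law to $\nu^2\chi^2_{Kd}$.*

The initial point may depend on the sample. Note that $n$ neurons suffice to interpolate, because the functions $w\mapsto\sigma(w\cdot x_k)$ are almost surely linearly independent.

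The next result starts from a random initialization.

**Theorem 4.** *Let Assumption 1 hold with $f^\star(x)=\beta\cdot x$ and $|\beta|=1$. Suppose that $x$ is symmetric with identity covariance, for instance standard Gaussian. Let $m\to\infty$.*

1. *Suppose that either*
   - *the initialization is dominated and $\lambda\ll n^{-1/3}$, with no upper bound on $m$; or*
   - *it is balanced, $m\ll n^{(d-1)/2}$ and $\lambda\, m^{1/(d-1)}\ll n^{-1/3}$.*

   *Then $\limsup_{t\to\infty}\mathcal D(\theta(t))=o_P(1)$.*

2. *Suppose that the initialization is dominated, $d\ge4$, $m\ge n$ and $n^{-1/3}\log^3n\le\lambda\le\lambda_0$, where $\lambda_0>0$ is a small constant. Then*
$$n\big(L(\hat f)-\lim_{t\to\infty}L(\theta(t))\big)\longrightarrow+\infty\quad\text{in probability.}$$

The normalization $|\beta|=1$ only rescales labels, weights and time. Theorem 3 is proved in Appendix B, and Theorem 4 in Appendices C and D.

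### 4.1 Sketch of proof

Suppose that all neurons lie within an angle $\delta$ of their teacher directions. The force on a neuron of group $j$ with tilt $p$ is then approximately
$$c_j+Z_j(p)+O_P(\delta^2),$$
where $c_j$ is common to the group. The last term bounds everything the network can gain by arranging its neurons inside the cones, whatever their number. It is negligible against $Z_j\approx\sqrt{\delta/n}$ exactly when $\delta\ll n^{-1/3}$.

The common force $c_j$ could still push neurons out of the ball given by Theorem 2. However, its size is eventually controlled by the averages of the $Z_j$ over the groups. These averages are small, because $Z_j$ is nearly linear and each group is centered. The force on the boundary of the ball therefore points inwards forever.

From a random initialization, early alignment produces two clusters of angular width about $\lambda$. If $\lambda\ll n^{-1/3}$, they fit inside the traps. If $\lambda$ is larger, a displacement of size $(nλ)^{-1/2}\ll n^{-1/3}$ fits any fixed number of additional features. The loss is almost convex at this distance, so the flow does at least as well as this displacement, up to $1/n$.

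### 4.2 Discussion

**Role of the margin.** The conclusion of Boursier and Flammarion (2025a) survives without a margin, up to a negligible error. Their condition on the initialization does not. With a margin, $\lambda$ can be chosen independently of $n$. For Gaussian inputs, $d\ge4$ and any fixed small $\lambda$, Theorem 4 shows that wide networks do not converge to least squares when $n$ is large.

**Absence of interpolation.** Other works confine neurons through a penalty (Chizat, 2022) or a nonzero population residual (Huang et al., 2026). Qiao et al. (2024) exclude interpolation through stability under large steps. Here there is no penalty, the teacher is realizable and the step size is zero. There is no conflict with Chizat and Bach (2018), whose theorem requires smoothness and neurons covering all directions.

**Origin of the ideas.** The comparison of $\delta^2$ with $\sqrt{\delta/n}$, and the Gaussian limit in Appendix A, are in the spirit of cube-root asymptotics (Kim and Pollard, 1990). Many nearly independent noise directions are known to make likelihood ratios diverge in overparametrized models (Hartigan, 1985; Fukumizu, 2003). We use such directions to stop the optimizer. The division of Appendix C into phases follows Boursier and Flammarion (2025a), and its angular estimates resemble those of Tsikouras et al. (2026). Tracking the distance to a comparison point, as in Appendix D, is standard (see, e.g., Ji and Telgarsky, 2020).

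**Limitations and generality.** We prove no explicit dependence on $d$. Heuristically, (2) has probability $e^{-Cd}$ per scale, so this mechanism may require $n$ doubly exponential in $d$. We do not claim that it explains experiments at moderate sample sizes. For nonlinear teachers our result is local. Part 2 of Theorem 4 concerns the training loss and does not assert inconsistency. Finally, we treat gradient flow only. With discrete steps, a shrinking neuron might cross the origin or change sign, and so leave the trap.

## 5 Conclusion

A margin is not needed for gradient flow to stop at a statistically accurate predictor. Label noise creates traps that hold any number of neurons for all time, and $n^{-1/3}$ is the critical scale for least squares behavior. Two questions remain open: how the threshold really depends on the dimension, and whether general teachers are reached from a random initialization.

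# Appendix

## A Proof of Theorem 2

### A.1 Classical facts

**Bands.** For a unit vector $e$, let $B(e,\delta)=\{x:|e\cdot x|\le\delta|x|\}$. Since $f_X$ is dominated by a radial function with exponential decay,
$$\mathbb E\big[|x|^q\mathbf 1_{B(e,\delta)}\big]\le C_q\,\delta.\tag{3}$$

**Ties.** Almost surely, each hyperplane through the origin contains at most $d-1$ inputs. By the moment assumptions, $\max_k(|\eta_k||x_k|+|x_k|^2)=o_P(n^{1/4})$. Hence replacing $\chi_i$ by $\mathbf 1\{w_i\cdot x>0\}$ changes $P_n[\eta\chi_ix]$ by $o_P(n^{-3/4})$. The same holds with $\eta$ replaced by a function bounded by $C|x|$.

**Maximal inequality.** The function classes below are built from linear functions, indicators of half-spaces or bands, and fixed functions of $(x,\eta)$. They are therefore of VC type, with parameters depending only on $d$. Suppose such a class has envelope $F$ with $\mathbb EF^4\le C$, and $\sup_f\mathbb Ef^2\le\varsigma^2\le\mathbb EF^2$. Corollary 5.1 of Chernozhukov et al. (2014) gives
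$$\mathbb E\sup_f|P_nf-\mathbb Ef|\le Cn^{-1/2}(\varsigma+n^{-1/4})\log(C/\varsigma).\tag{4}$$
In particular, uniform deviations over a fixed class are $O_P(n^{-1/2})$.

### A.2 The Gaussian limit

For $j\in\mathcal J$ and $|p|\le1$, let $W_{n,j}(p)=\sqrt{n/\delta}\,Z_j(\delta p)$. We use the functional central limit theorem for classes depending on $n$ (van der Vaart, 1998, Theorem 19.28). For classes uniformly of VC type, it gives weak convergence in the supremum norm to a continuous Gaussian process under three conditions: a Lindeberg condition on the envelopes, asymptotic equicontinuity in $L^2$, and convergence of covariances.

The envelope is $\delta^{-1/2}|\eta||x|\mathbf 1_{B(e_j,\delta)}$. By (3), its second moment is $O(1)$ and its fourth moment is $O(1/\delta)=o(n)$. This gives the Lindeberg condition. Also by (3), $\mathbb E|W_{n,j}(p)-W_{n,j}(q)|^2\le C|p-q|$.

For the covariances, write $x=z+\delta\xi e_j$ with $z\perp e_j$, and set
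$$\Delta_p(\xi,z)=\mathbf 1\{\xi+p\cdot z>0\}-\mathbf 1\{\xi>0\}.$$
Dominated convergence gives
$$\mathbb E\big[W_{n,j}(p)W_{n,j}(q)^\top\big]\longrightarrow\nu^2\iint zz^\top\Delta_p\Delta_q\,f_X(z)\,d\xi\,dz.\tag{5}$$
For $j'\ne j$ in the same block, $e_{j'}\cdot z\ne0$ for almost every $z\perp e_j$. The same substitution then shows that the cross-covariances tend to zero.

Thus $W_n$ converges to a family $W=(W_j)_{j\in\mathcal J}$ of independent fields
$$W_j(p)=\nu\int z\,\Delta_p\,d\mathbb B_j,$$
where $\mathbb B_j$ is a white noise with intensity $f_X(z)\,d\xi\,dz$. Tightness gives the first claim of the theorem.

### A.3 One scale succeeds

Consider the open set
$$U=\Big\{W:\ \max_{j\in\mathcal J}\ \sup_{|p|\le1}|W_j(p)+S_jp|<\gamma\Big\}.$$
Shift $\mathbb B_j$ by the square-integrable function $-\nu^{-1}\mathbf 1\{|\xi|\le\ell\}$. This shows that the Cameron–Martin space of $W_j$ contains
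$$p\longmapsto-\int_{e_j^\perp}z\,\max\big(-\ell,\min(\ell,p\cdot z)\big)f_X(z)\,dz.$$
As $\ell\to\infty$, this function converges to $-S_jp$ uniformly on the unit ball. The support of a centered Gaussian measure is the closure of its Cameron–Martin space (Bogachev, 1998, Theorem 3.6.1). By independence, $\mathbb P(W\in U)>0$.

Let $(\mathcal TW)(p)=\sqrt2\,W(p/2)$. The covariance (5) is homogeneous of degree one in $(p,q)$ and bounded by $C\min(|p|,|q|)$. So $(\mathcal T^kW)_{k\ge0}$ is a stationary Gaussian sequence whose covariances at lag $k$ are $O(2^{-k/2})$. Finite families of evaluations at distant indices are asymptotically independent. The sequence is therefore mixing, and almost surely it visits $U$.

Let $k_n$ be the first $k$ with $\mathcal T^kW_n\in U$. Since $\bigcup_{k\le N}\mathcal T^{-k}U$ is open, the portmanteau theorem gives
$$\lim_{N\to\infty}\liminf_{n\to\infty}\mathbb P(k_n\le N)=1.$$
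Take $r=2^{-k_n}\delta$, or $r=\delta$ if $k_n=\infty$. The event $\mathcal T^{k_n}W_n\in U$ implies (2). ∎

## B Proof of Theorem 3

### B.1 Notations

We may assume $\rho\ge n^{-0.4}$. Choose deterministic scales $\rho\ll\omega\ll\delta\ll n^{-1/3}$ and set $\zeta=\sqrt{\delta/n}$. Then
$$\delta^2+n^{-3/4}\ll\zeta\ll n^{-1/2},\qquad n^{-1/2}\log^2n\ll\rho.$$

Sums over a group run over its living neurons. For $i\in I_j$, the superscripts $\parallel$ and $\perp$ denote the coordinate along $e_j$ and the component orthogonal to it. Set $F_i=s_jD_i$ and $u_i=w_i/|a_i|$. When $w_i^\parallel>0$, define the mass $\mu_i$ and tilt $p_i\perp e_j$ by
$$|a_i|w_i=\mu_i(e_j+p_i).$$
Let $M_j=\sum_{I_j}\mu_i=v_j^\parallel$, and note that $v_j^\perp=\sum_{I_j}\mu_ip_i$. From (1),
$$\dot u_i=F_i-(u_i\cdot F_i)u_i,\qquad \dot p_i=\frac{F_i^\perp-F_i^\parallel p_i}{u_i^\parallel},\qquad \dot v_j=\sum_{I_j}\Lambda_iF_i,\tag{6}$$
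where $\Lambda_i=a_i^2I+w_iw_i^\top$.

Call $\theta$ *aligned* if:

- every living neuron has $w_i^\parallel>0$ and $|p_i|\le\delta$;
- $M_j\le2|b_j|$ for every $j$;
- in case (a), also $|v-b|\le\delta$.

### B.2 Aligned networks

**Lemma 1.** *Let $c=H_n(\hat b-v)$. Uniformly over aligned $\theta$ and living $i\in I_j$,*
$$F_i=c_j+Z_j(p_i)+o_P(\zeta).\tag{7}$$
*If moreover $|v-\hat b|=O_P(\zeta)$, then $\mathcal D(\theta)=o_P(1)$.*

*Proof.* Write $h_\theta=v\cdot\Phi+g$, where
$$g(x)=\sum_js_j\sum_{I_j}\mu_i\,(p_i\cdot x)\int_0^1\big(\mathbf 1\{(e_j+\alpha p_i)\cdot x>0\}-\mathbf 1\{e_j\cdot x>0\}\big)\,d\alpha.$$
With $B=\bigcup_jB(e_j,\delta)$, we have $|g|\le C\delta|x|\mathbf 1_B$.

We also have $|f^\star-h_\theta|\le C\delta|x|$ on $B$. In case (a), this follows from $|v-b|\le\delta$. In case (b), the two bands coincide, and $f^\star$ and $h_\theta$ are each $O(\delta|x|)$ there.

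Since $c=P_n[(y-v\cdot\Phi)\Phi]$,
$$F_i=c_j-P_n[g\Phi_j]+s_jP_n\big[(\eta+f^\star-h_\theta)(\chi_i-\mathbf 1\{e_j\cdot x>0\})x\big].$$
The difference of activations vanishes outside $B$. The terms containing $g$ and $f^\star-h_\theta$ are thus bounded by $C\delta P_n[|x|^2\mathbf 1_B]=O_P(\delta^2)$. The term containing $\eta$ equals $Z_j(p_i)$ up to ties. This proves (7).

For the second claim, $h_\theta-\hat f=(v-\hat b)\cdot\Phi+g$ has empirical and population norms $O_P(\zeta+\delta^{3/2})=o_P(n^{-1/2})$. Since $P_n[(y-\hat f)\Phi]=0$,
$$L(\theta)-L(\hat f)=\tfrac12\|h_\theta-\hat f\|_n^2-P_n[(f^\star-\hat f)g]-P_n[\eta g].$$
The middle term is $o_P(1/n)$ by Cauchy–Schwarz. Finally,
$$P_n[\eta g]=\sum_j\sum_{I_j}\mu_i\int_0^1p_i\cdot Z_j(\alpha p_i)\,d\alpha=O_P(\delta\zeta)=o_P(1/n).\qquad∎$$

### B.3 Confinement

**Lemma 2.** *The following holds w.h.p. Suppose that $\theta$ is aligned on $[t_0,T]$, and that the groups of a block $\mathcal J$ satisfy Definition 1 at time $t_0$. Then on $[t_0,T]$, for $j\in\mathcal J$ and living $i\in I_j$,*
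$$|p_i|\le\delta/4,\qquad |v_j-b_j|\le\omega.$$
*For $t\ge t_0+\log^2n$, also $|v_j-\hat b_j|\le C\zeta$.*

*Proof.* Take $t_0=0$ and restrict $v,b,c,H_n$ to the block. Let $r$ and $\kappa$ be given by Theorem 2, for a small $\gamma\le1$ chosen at the end. No constant $C$ below depends on $\gamma$. Note that $\kappa r\le\zeta=O_P(\kappa r)$ and $\omega=o_P(r)$.

Work on the maximal initial subinterval of $[0,T]$ on which $|v-b|\le\omega$ and all living neurons of the block have $|p_i|\le r$. There, (2) and (7) give w.h.p.
$$|F_i-c_j+\kappa S_jp_i|\le2\gamma\kappa r.\tag{8}$$

*Step 1: the restoring forces average out.* At time $0$, $\sum_{I_j}(a_i^2-|w_i|^2)\le C\rho$, and this bound persists by conservation. Since $|w_i|^2\le|a_i||w_i|\le(1+\delta^2)\mu_i$,
$$\mu_i\le a_i^2\le(1+\delta^2)\mu_i+(a_i^2-|w_i|^2).$$
Hence $\sum_{I_j}|a_i^2-\mu_i|\le C\delta$, $\sum_{I_j}\|\Lambda_i\|_{\rm op}\le C$ and $\sum_{I_j}\Lambda_i\succeq\frac12|b_j|I$. As $S_jp_i\perp e_j$, we have $|w_i\cdot S_jp_i|\le C\delta r|w_i|$. Therefore
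$$\sum_{I_j}\Lambda_iS_jp_i=S_jv_j^\perp+O(\delta r)=O(\omega+\delta r)=o_P(r).$$
With (6) and (8), this gives w.h.p.
$$\dot v_j=\Big(\sum_{I_j}\Lambda_i\Big)c_j+O(\gamma\kappa r).$$

*Step 2: the common force becomes small.* Since $\dot c=-H_n\dot v$,
$$\frac12\frac{d}{dt}\,c^\top H_n^{-1}c=-c\cdot\dot v\le-\frac{|c|^2}{C}+C\gamma\kappa r|c|.$$
W.h.p. the spectrum of $H_n$ lies in $[1/C,C]$ and $|c(0)|\le C\rho$. Grönwall's inequality gives
$$|c(t)|\le C\rho\,e^{-t/C}+C\gamma\kappa r.\tag{9}$$
In particular $|v-b|\le C\rho\le\omega/2$.

*Step 3: no neuron leaves.* For $t\le\log^2n$, use $|\dot u_i|\le2|F_i|$ with (8) and (9). This gives
$$|u_i-e_j|\le C\rho+C\zeta\log^2n=o_P(r),$$
so $|p_i|\le r/4$ w.h.p.

For $t\ge\log^2n$, (9) gives $|c|\le C\gamma\kappa r$, so $F_i=-\kappa S_jp_i+O(\gamma\kappa r)$. Whenever $r/4\le|p_i|\le r$,
$$p_i\cdot(F_i^\perp-F_i^\parallel p_i)\le-\kappa r^2/C+C\gamma\kappa r^2.$$
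Fix $\gamma$ so small that the right side is negative. By (6), $|p_i|$ cannot exceed $r/4$ while the neuron lives.

Both constraints defining the subinterval thus hold strictly. There are finitely many neurons and dead ones stay dead, so by continuity the subinterval is all of $[0,T]$. The last claim follows from (9). ∎

*Proof of Theorem 3.* Let $T$ be the supremum of the times up to which $\theta$ is aligned. By Lemma 2, applied to each block, all the alignment constraints hold strictly up to $T$. Hence $T=\infty$. Lemmas 1 and 2 then give $\mathcal D(\theta(t))=o_P(1)$ for $t\ge\log^2n$. Every event used depends only on the sample. ∎

## C Proof of Theorem 4, part 1

Here $e_1=\beta$ and $e_2=-\beta$. The groups $I_1$ and $I_2$ consist of the neurons with $a_i>0$ and $a_i<0$. For $i\in I_j$, let $\psi_i=\arccos(u_i\cdot e_j)$. Since $|u_i|\le1$, we have $|u_i^\perp|\le\sin\psi_i$ and $|u_i-e_j|\le\psi_i$. By (6), whenever $0<\psi_i<\pi$,
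$$\dot\psi_i\le-F_i^\parallel\sin\psi_i+|F_i^\perp|.\tag{10}$$

Let $Q_i=\tan(\psi_i/2)$, and let $Q$ be its maximum over living neurons. There is a deterministic $R\ge2$ such that
$$Q(0)\le R\ \text{ w.h.p.},\qquad R\ll\sqrt n,\qquad\lambda R\ll n^{-1/3}.$$
In the dominated case, take $R=2$. In the balanced case, $\mathbb P(Q_i(0)>R)\le CR^{1-d}$, so take $m^{1/(d-1)}$ times a slowly diverging factor.

### C.1 Phase 1: early alignment

Let $A=\sum_{i\le m}a_i^2$. By symmetry and isotropy, $\mathbb E[y\mathbf 1\{w\cdot x>0\}x]=\beta/2$ for every $w\ne0$. By Appendix A.1, there is $\varepsilon_n=O_P(n^{-1/2})$ such that every living neuron satisfies
$$\Big|D_i-\tfrac12\beta+\mathbb E\big[h_\theta\mathbf 1\{w_i\cdot x>0\}x\big]\Big|\le\varepsilon_n(1+A).\tag{11}$$

The vector $\mathbb E[\sigma(w'\cdot x)\mathbf 1\{w\cdot x>0\}x]$ has norm at most $|w'|$. If $w$ and $w'$ are both within an angle $CQ$ of the line $\mathbb R\beta$, then by (3) it equals $w'/2$ or $0$, up to $O(Q|w'|)$. So while $A\le1$,
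$$|F_i-e_j/2|\le A+2\varepsilon_n,\qquad|F_i^\perp|\le CA\min(1,Q)+2\varepsilon_n.$$
With (1) and (10), this gives
$$\dot A\le A(1+2A+4\varepsilon_n),\qquad\dot Q_i\le-\tfrac12Q_i+C(A+\varepsilon_n)(1+Q)Q+\varepsilon_n.$$

Let $\bar\lambda=\max(\lambda,1/n)$ and $t_1=2\log(c_0/\bar\lambda)$, where $c_0\le1/4$ is a small constant. We claim that w.h.p., on $[0,t_1]$,
$$A\le2\lambda^2e^t,\qquad Q\le2\big(Re^{-t/2}+2\varepsilon_n\big).\tag{12}$$
As long as (12) holds,
$$\int_0^t(A+\varepsilon_n)(1+Q)\le C\big(c_0^2+\lambda R+\varepsilon_nR+\varepsilon_n\log n\big)=Cc_0^2+o_P(1).$$
For small $c_0$, Grönwall's inequality applied to $e^{-t}A$ and $e^{t/2}Q$ then gives (12) with the leading factors $2$ replaced by $3/2$. This proves the claim.

At time $t_1$ we thus have $M_j\le1/8$, and every living neuron satisfies
$$\psi_i\le\rho_1:=4R\bar\lambda/c_0+n^{-0.4}\ll n^{-1/3}.$$
W.h.p. each group contains a neuron with $w_i(0)\cdot e_j>0$. This neuron is still living at $t_1$, because $F_i^\parallel>0$ throughout the phase.

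### C.2 Phase 2: slow growth

Choose $\rho_1\ll\rho\ll\omega\ll\delta\ll n^{-1/3}$. Let $[t_1,T]$ be the maximal interval on which $\theta$ is aligned. All estimates below are made within this interval. Fix a group $j$ and let $\Psi=\max_{I_j}\psi_i$. The diagonal blocks of $H$ equal $I/2$. After enlarging $\varepsilon_n=O_P(n^{-1/2})$, (7) gives
$$F_i=\tfrac12(e_j-v_j)+O(\varepsilon_n).\tag{13}$$
Also $|v_j^\perp|\le M_j\tan\Psi$.

Suppose that $M_j\le1/4$ and $\Psi\le2\rho_1$. By (10) and (13), a neuron with $\psi_i\ge\rho_1$ satisfies
$$\dot\psi_i\le\big(-\tfrac38+\tfrac14+o_P(1)\big)\rho_1<0.$$
So $\Psi\le\rho_1$ as long as $M_j\le1/4$. Meanwhile $\frac{d}{dt}\log|a_i|=u_i\cdot F_i\ge1/3$. Unless $T$ comes first, $M_j$ therefore reaches $1/4$ at a finite time $t_2$, which may depend on $j$.

### C.3 Phase 3: fast growth

Consider times $t\le t_3=t_2+\log^2n$, as long as $\Psi\le\rho$ and $M_j\ge1/5$. Let $A_j=\sum_{I_j}a_i^2$, which lies in $[M_j,2M_j]$. Since $\sum_{I_j}\Lambda_i\succeq A_jI$, (6) and (13) give
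$$|v_j-e_j|\le\big(\tfrac34+\rho_1\big)e^{-(t-t_2)/10}+C\varepsilon_n.$$
In particular $1/5<M_j<9/5$ and $\int_{t_2}^t|v_j-e_j|\le C$. The orthogonal part of (6) reads
$$\dot v_j^\perp=-\tfrac12A_jv_j^\perp+O\big(\Psi|v_j-e_j|+\varepsilon_n\big).$$
Since $\varepsilon_n\log^2n\le\rho_1$ w.h.p., it follows that
$$\int_{t_2}^t|v_j^\perp|\le C\rho_1+C\int_{t_2}^t\Psi|v_j-e_j|.$$
Integrating (10) and using this bound gives
$$\Psi(t)\le C\rho_1+C\int_{t_2}^t\Psi|v_j-e_j|.$$
By Grönwall's inequality, $\Psi\le C\rho_1\ll\rho$. The two provisional constraints thus hold strictly, and the group satisfies Definition 1 at time $t_3$.

### C.4 Phase 4: confinement

Each group is its own block, so Lemma 2 applies to it from its own time $t_3$, whatever the phase of the other group. In every phase, both groups satisfy the alignment constraints strictly. Hence $T=\infty$. For all large $t$, Lemma 2 gives $|v-\hat b|\le C\zeta$, and Lemma 1 concludes. ∎

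## D Proof of Theorem 4, part 2

Throughout, $\ell=n^{-1/3}(\log n)^{-1.4}$. Then $n\ell^3\log^4n\to0$ and $(n\lambda)^{-1/2}\ll\ell$.

### D.1 The loss is almost convex at distance $\ell$

Let $\nabla h_\theta=(\chi_i\,w_i\cdot x,\ \chi_i\,a_ix)_{i\le m}$, and let $\mathcal R=h_{\tilde\theta}-h_\theta-\nabla h_\theta\cdot(\tilde\theta-\theta)$ be the linearization error. Explicitly,
$$\mathcal R=\sum_i\tilde a_i\big(\mathbf 1\{\tilde w_i\cdot x>0\}-\chi_i\big)\,\tilde w_i\cdot x+\sum_i\chi_i(\tilde a_i-a_i)(\tilde w_i-w_i)\cdot x.\tag{14}$$
Call $\tilde\theta$ *regular* if $|\tilde\theta|\le C$ and $0<|\tilde a_i|\le2|\tilde w_i|$ for all $i$.

**Lemma 3.** *If $\tilde\theta$ is regular and $|\theta-\tilde\theta|\le2\ell$, then $\|\mathcal R\|\le C|\theta-\tilde\theta|^{3/2}$. Uniformly over such pairs,*
$$\|\mathcal R\|_n=o_P(n^{-1/2}),\qquad P_n[\eta\mathcal R]=o_P(1/n).$$

*Proof.* For a unit vector $u$ and any $u'$, put $\alpha=|u-u'|$ and
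$$\phi=\big(\mathbf 1\{u\cdot x>0\}-\mathbf 1\{u'\cdot x>0\}\big)\,u\cdot x.$$
Then $|\phi|\le\alpha|x|\mathbf 1_{B(u,\alpha)}$, for any treatment of ties. By (3) and (4), uniformly in $u$ and $u'$,
$$\|\phi\|\le C\alpha^{3/2},\qquad\|\phi\|_n=O_P(1)\,\alpha(\alpha+n^{-1/2})^{1/2}.$$

Next apply (4) to the functions $\eta\phi/\alpha$ with $\alpha\le2^{-k}$, for each $2^{-k}\in[n^{-1/2},1]$, and once more with no restriction on $\alpha$. The envelope is $|\eta||x|$ and the variance is $O(2^{-k})$. Markov's inequality over these $O(\log n)$ classes gives
$$|P_n[\eta\phi]|=O_P(n^{-1/2}\log^2n)\,\alpha(\alpha+n^{-1/2})^{1/2}.$$
Ties add only $\alpha\,o_P(n^{-3/4})$.

The $i$th term of the first sum in (14) is $\tilde a_i|\tilde w_i|\,\phi$, with $\alpha_i=|\tilde w_i-w_i|/|\tilde w_i|$. By Hölder's inequality,
$$\sum_i|\tilde w_i|^2\alpha_i^{3/2}\le|\tilde\theta|^{1/2}|\theta-\tilde\theta|^{3/2},\qquad\sum_i|\tilde w_i|^2\alpha_i\le|\tilde\theta||\theta-\tilde\theta|.$$
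The second sum in (14) is bounded pointwise by $|\theta-\tilde\theta|^2|x|$, and its empirical correlation with $\eta$ is $O_P(n^{-1/2}\ell^2)$. This proves the bound on $\|\mathcal R\|$. Since $\ell\ge n^{-1/2}$, it also gives $\|\mathcal R\|_n=O_P(\ell^{3/2})$ and $P_n[\eta\mathcal R]=O_P(\ell^{3/2}n^{-1/2}\log^2n)$. The choice of $\ell$ concludes. ∎

**Lemma 4.** *Suppose that $\tilde\theta$ is regular, $\|h_{\tilde\theta}-f^\star\|_n=O_P(n^{-1/2})$ and $|\theta(t_0)-\tilde\theta|\le\ell$. Then w.h.p. $\lim_tL(\theta(t))\le L(\tilde\theta)+1/n$.*

*Proof.* While $|\theta-\tilde\theta|\le2\ell$,
$$\begin{aligned}
\tfrac12\tfrac{d}{dt}|\theta-\tilde\theta|^2&=P_n\big[(y-h_\theta)(h_\theta-h_{\tilde\theta}+\mathcal R)\big]\\
&=L(\tilde\theta)-L(\theta)-\tfrac12\|h_\theta-h_{\tilde\theta}\|_n^2+P_n[(y-h_\theta)\mathcal R]\\
&\le L(\tilde\theta)-L(\theta)+P_n[\eta\mathcal R]+\|f^\star-h_{\tilde\theta}\|_n\|\mathcal R\|_n+\tfrac12\|\mathcal R\|_n^2.
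\end{aligned}$$
The last three terms are $o_P(1/n)$ by Lemma 3. If $L(\theta(t))>L(\tilde\theta)+1/n$ for all $t$, the squared distance would decrease forever at a rate of at least $1/n$. This is impossible. ∎

### D.2 Tracking a linear trajectory

Let $J(a,w)=(\beta\cdot w,\ a\beta)$, a linear map of norm one, applied neuron by neuron. Define $\theta^\circ=e^{\tau J}\theta(0)$. Explicitly,
$$a_i^\circ=a_i(0)\cosh\tau+\beta\cdot w_i(0)\sinh\tau,\qquad\beta\cdot w_i^\circ=\beta\cdot w_i(0)\cosh\tau+a_i(0)\sinh\tau,$$
and the component of $w_i^\circ$ orthogonal to $\beta$ is constant.

The law of each neuron is invariant under $(a,w)\mapsto(-a,-w)$. The mean of $h_{\theta^\circ}$ over the initialization is therefore $M^\circ(\tau)f^\star$, where
$$M^\circ(\tau)=\tfrac14\lambda^2\big(1+\mathbb E(\beta\cdot\bar w_1)^2\big)\sinh2\tau.$$
Let $\tau(0)=0$ and $\dot\tau=(1-M^\circ(\tau))/2$. Then $\tau$ increases to the root $\tau_\infty$ of $M^\circ=1$. For small $\lambda_0$, we have $\tau_\infty\ge3$ and $\lambda e^{\tau_\infty}\in[1/C,C]$. Since $M^\circ(\tau)\le e^{-2(\tau_\infty-\tau)}$, the value $\tau=2$ is reached in bounded time, and $1-M^\circ\le1/n$ at time $t_0=\log^2n$.

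Put $\Gamma=\lambda e^\tau\le C$. The explicit formulas give $|\theta_i^\circ|\le2\Gamma/\sqrt m$ and, for $\tau\ge2$,
$$|w_i^\circ|\ge\frac{\Gamma}{5\sqrt m},\qquad|w_i^\circ|\le|a_i^\circ|\le\tfrac32|w_i^\circ|.\tag{15}$$
The neurons are independent, so $\Delta=\|h_{\theta^\circ}-M^\circ f^\star\|$ satisfies $\mathbb E\Delta^2\le C/m\le C/n$ at each time.

**Lemma 5.** *Let $\mathcal E=|\theta-\theta^\circ|$. W.h.p., $\mathcal E\le n^{-0.4}$ on $[0,t_0]$.*

*Proof.* Work on the maximal initial interval where the bound holds. There $|\theta|\le3\Gamma$. By (11), living neurons satisfy
$$D_i=\dot\tau\beta+\mathbb E\big[(h_{\theta^\circ}-h_\theta)\mathbf 1\{w_i\cdot x>0\}x\big]+O(\varepsilon_n+\Delta).\tag{16}$$

*Step 1: few neurons die.* By (16), $|D_i-\dot\tau\beta|\le C(\mathcal E+\varepsilon_n+\Delta)$. The time integral of this bound is at most $n^{-0.38}$ w.h.p. By Grönwall's inequality, until neuron $i$ dies,
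$$|\theta_i-\theta_i^\circ|\le Cn^{-0.38}\,\Gamma/\sqrt m.$$
By (15), it can die only while $\tau\le2$, and only if $|\bar w_i^\perp|\le Cn^{-0.38}$. This condition has probability $O(n^{-1.14})$, because $d\ge4$. By Markov's inequality, w.h.p. at most $m/n$ neurons die. Each dead neuron has $|\theta_i|^2\le\lambda^2/m$ by conservation.

*Step 2: the distance stays small.* By (16) and Step 1,
$$\dot\theta=\dot\tau J\theta+\mathbb E[(h_{\theta^\circ}-h_\theta)\nabla h_\theta]+O\big(\Gamma(\varepsilon_n+\Delta+n^{-1/2})\big).$$
Take $\tilde\theta=\theta^\circ$ in (14). The inner product of the middle term with $\theta-\theta^\circ$ is
$$\mathbb E\big[(h_{\theta^\circ}-h_\theta)(h_\theta-h_{\theta^\circ}+\mathcal R)\big]\le\tfrac14\|\mathcal R\|^2.$$
Formula (14) always gives $\|\mathcal R\|\le C\mathcal E$. When $\tau\ge2$, Lemma 3 gives $\|\mathcal R\|\le C\mathcal E^{3/2}$. Hence
$$\dot{\mathcal E}\le\big(\dot\tau+C\mathbf 1\{\tau\le2\}+C\mathcal E\big)\mathcal E+C\Gamma(\varepsilon_n+\Delta+n^{-1/2}).$$
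Since $\dot\Gamma=\dot\tau\Gamma$, Grönwall's inequality applied to $\mathcal E/\Gamma$ gives $\mathcal E=O_P(n^{-1/2}\log^2n)$. This strictly improves the assumed bound. ∎

### D.3 A nearby network that fits more noise

From now on $\theta^\circ=\theta^\circ(t_0)$. Fix an integer $N$, a unit vector $o\perp\beta$, and a small $\varkappa<1/(8N)$. For $l=0,\dots,N$, define the disjoint sets
$$G_l=\Big\{i:\ a_i(0)>0,\ \Big|\bar w_i-\frac{l}{4N}\,o\Big|\le\varkappa\Big\}.$$
W.h.p. each contains a fixed positive fraction of the neurons. For $i\in G_l$, the vector $w_i^\circ$ is a positive multiple of
$$\beta+\frac1{\sinh\tau}\Big(\frac{l}{4N}\,o+O(\varkappa)\Big),$$
and $1/\sinh\tau$ is of order $\lambda$.

Let $\bar\chi_l$ be the average of $\mathbf 1\{w_i^\circ\cdot x>0\}$ over $G_l$. Define the features
$$g_l=(o\cdot x)(\bar\chi_l-\bar\chi_{l-1}),\qquad l=1,\dots,N.$$
Without the $O(\varkappa)$ terms, these would be $|o\cdot x|$ times the indicators of $N$ disjoint wedges, each with squared norm at least $\lambda/(CN)$. By (3), the $O(\varkappa)$ terms change each feature by at most $C\sqrt{\varkappa\lambda}$ in norm. For $\varkappa$ small enough in terms of $N$, the Gram matrix of the features thus has its spectrum in $[\lambda/C_N,\ C_N\lambda]$.

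The features are independent of the sample, and $\mathbb Eg_l^4\le C\lambda$ by (3). The empirical Gram matrix therefore differs from the population one by $O_P(\sqrt{\lambda/n})=o_P(\lambda)$.

Let $\Pi=\sum_lq_lg_l$ be the least squares fit of the noise $\eta$ on these features. Since $n\lambda\to\infty$, Lyapunov's central limit theorem applies conditionally on the initialization. It gives
$$|q|=O_P\big((n\lambda)^{-1/2}\big)=o_P(\ell),\qquad n\|\Pi\|_n^2=nP_n[\eta\Pi]\ \longrightarrow\ \nu^2\chi_N^2\ \text{ in law.}$$

Set $q_0=q_{N+1}=0$. Obtain $\tilde\theta$ from $\theta^\circ$ by changing only the following weights:
$$\tilde w_i=w_i^\circ+\frac{q_l-q_{l+1}}{|G_l|\,a_i^\circ}\,o\qquad(i\in G_l).$$
By (15), each neuron moves by $O_P(|q|/\sqrt m)$. So w.h.p. $\tilde\theta$ is regular and $|\tilde\theta-\theta^\circ|\le\ell/2$. By construction, $\nabla h_{\theta^\circ}\cdot(\tilde\theta-\theta^\circ)=\Pi$. Writing $g^\circ=h_{\theta^\circ}-f^\star$, we get
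$$h_{\tilde\theta}-f^\star=g^\circ+\Pi+\mathcal R,$$
where $\mathcal R$ is controlled by Lemma 3.

The function $g^\circ$ is independent of the sample and of $N$, and $\mathbb E\|g^\circ\|^2\le C/n$. Hence $\|g^\circ\|_n^2$ and $P_n[\eta g^\circ]$ are $O_P(1/n)$. Using $\frac12(a+b)^2\le\frac34a^2+\frac32b^2$,
$$L(\tilde\theta)-L(f^\star)\le-\tfrac14\|\Pi\|_n^2+\tfrac32\|g^\circ\|_n^2-P_n[\eta g^\circ]+o_P(1/n).$$

By Lemma 5, w.h.p. $|\theta(t_0)-\tilde\theta|\le\ell$, so Lemma 4 applies. Since also $L(f^\star)-L(\hat f)=O_P(1/n)$, we obtain w.h.p.
$$n\big(L(\hat f)-\lim_{t\to\infty}L(\theta(t))\big)\ge\tfrac14\,n\|\Pi\|_n^2-Y_n,$$
where $Y_n=O_P(1)$ does not depend on $N$. The first term on the right converges in law to $\nu^2\chi_N^2/4$. As $N$ is arbitrary, the left side tends to infinity in probability. ∎

The same argument applies to a flow started at $\theta^\circ(t_0)$, which is w.h.p. $C\lambda$-close to the teacher. The radius $n^{-1/3}$ in Theorem 3 is therefore also optimal for linear teachers when $d\ge4$, up to a factor $\log^3n$.
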